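# A Short Proof of the Mistake Bound for Online Kernel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Yang and Li (2020), which bounds the expected number of mistakes of the online kernel sampling algorithm OKSG. Bounds of this kind are usually proved by following a least-squares potential and a covariance determinant through rank-one updates. We instead give each stored example one extra coordinate and orthogonalize. Bessel's inequality then supplies the comparator terms, and the volume spanned by the same vectors supplies the log-determinant. The proof is self-contained, keeps the original constants, and covers all weights $a_t\ge1$. A one-round example shows that the bound fails for smaller weights.

## 1 Introduction

In social and citation networks, vertices often have to be classified as they arrive, and each label has a cost. A kernel lets an online learner use the structure of the graph (Herbster and Pontil, 2006), and a second-order update lets it use the correlations among past examples (Cesa-Bianchi et al., 2005). The price is time and memory quadratic in the number of stored examples.

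To keep this number small, the OKSG algorithm of Yang and Li (2020) requests each label with a probability that falls as its confidence grows, and stores only the queried mistakes. Their Theorem 2 bounds the expected number of all mistakes, queried or not, by a hinge loss, a norm term and a log-determinant. The determinant involves only the mistakes that were queried with probability one.

**Contribution.** We prove this theorem from a single Gram–Schmidt orthogonalization. The argument needs no formula for the least-squares minimum or its increments, no rank-one update of an inverse or a determinant, no Sylvester identity and no convex duality. It never forms a covariance operator, so infinite-dimensional feature spaces need no extra care. Besides elementary Euclidean geometry, it uses the scalar inequalities $x^2/c\ge 2x-c$ and $c-1\ge\log c$ for $c>0$.

## 2 Related Work

Margin-based randomized queries were analyzed by Cesa-Bianchi et al. (2006), and confidence-based versions for graphs by Yang et al. (2015). We take two devices from the former paper: scaling the comparator by the sampling parameter, and weighting each queried mistake by its inverse query probability. Weighted least-squares predictors of the present form were studied by Moroshko and Crammer (2014a).

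Existing second-order analyses mostly follow one of two routes. The *regression route* (Cesa-Bianchi et al., 2006; Moroshko and Crammer, 2014b; Yang and Li, 2020) starts from a one-step identity or a regret bound for online least squares, in the manner of Forster (1999) and Azoury and Warmuth (2001). Yang and Li state their one-step identity without derivation. The *duality route* (Orabona et al., 2015), developed for full supervision, tracks the Fenchel conjugates of changing regularizers. Both need a separate matrix calculation to reach the log-determinant.

Our ingredients also have precedents. Inequality (2) below is one direction of an identity of Zhdanov and Kalnishkan (2010), who prove it through Gaussian processes and through prediction with expert advice. They also express the determinant as a product of the factors $1+\tau_t$. One extra coordinate per example is the device used by Freund and Schapire (1999) for the Perceptron. Orthogonalizing successive observations is the innovations method (Kailath, 1968). Closest in spirit are Liang and Recht (2021), who obtain mistake bounds for minimum-norm interpolation from its orthogonal increments. What we add is the reduction of the whole sampling theorem, including its restricted determinant and arbitrary weights $a_t\ge1$, to this geometry. None of these results is assumed below.

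**Notation.** Bold letters denote vectors and matrices, and $\mathbf e_1,\dots,\mathbf e_T$ is the standard basis of $\mathbb R^T$. We write $x^+=\max(0,x)$, and $\ell(x)=(1-x)^+$ for the hinge loss. Empty sums and maxima equal $0$, and the empty determinant equals $1$.

## 3 Problem Setting

Let $(\mathbf x_t,y_t)_{t=1}^T$ be any sequence with $y_t\in\{-1,1\}$. A normalized kernel maps $\mathbf x_t$ to a unit vector $\phi_t$ in a real Hilbert space $\mathcal H$. Fix $b>0$ and $h>0$. Round $t$ carries a weight $a_t\ge1$, which may depend on $\mathbf x_t$ and on the earlier rounds. Put

$$\overline\phi_t=\sqrt{a_t}\,\phi_t,\qquad \overline y_t=\sqrt{a_t}\,y_t,\qquad \overline{\mathbf K}_{\mathcal J}=\big(\langle\overline\phi_s,\overline\phi_t\rangle\big)_{s,t\in\mathcal J}$$

for any set $\mathcal J$ of rounds.

## 4 Online Kernel Optimization

Let $\mathcal Z$ be the set of rounds that the learner stores, and let $\mathcal Z_{t-1}=\{s\in\mathcal Z:s<t\}$. In this section it does not matter how $\mathcal Z$ is chosen.

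Collect the $\overline\phi_s$ and $\overline y_s$ with $s\in\mathcal Z_{t-1}$ in $\overline\Phi_{t-1}$ and $\overline{\mathbf y}_{t-1}$. Set $\mathbf M_{t-1}=\overline{\mathbf K}_{\mathcal Z_{t-1}}+b\mathbf I$ and $\overline{\mathbf k}_t=\overline\Phi_{t-1}^\top\overline\phi_t$. The learner uses the ridge predictor $\mathbf u_t=\overline\Phi_{t-1}\mathbf M_{t-1}^{-1}\overline{\mathbf y}_{t-1}$. With $\mathbf d_t=\mathbf M_{t-1}^{-1}\overline{\mathbf k}_t$, its margin and variance are

$$f_t=\langle\mathbf u_t,\phi_t\rangle=\frac{\overline{\mathbf y}_{t-1}^\top\mathbf d_t}{\sqrt{a_t}},\qquad \tau_t=\frac{a_t-\overline{\mathbf k}_t^\top\mathbf d_t}{b}.\tag{1}$$

### 4.1 Kernel Orthogonalization

Lift each example to

$$\mathbf z_t=\big(\overline\phi_t/\sqrt b,\ \mathbf e_t\big)\in\mathcal H\oplus\mathbb R^T .$$

The Gram matrix of $(\mathbf z_t)_{t\in\mathcal J}$ is $\overline{\mathbf K}_{\mathcal J}/b+\mathbf I$. Let $\mathbf q_t$ be the component of $\mathbf z_t$ orthogonal to the span of $\{\mathbf z_s:s\in\mathcal Z_{t-1}\}$.

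**Theorem 1.** *We have $\|\mathbf q_t\|^2=1+\tau_t\ge1$, and for every $\mathbf w\in\mathcal H$,*

$$\sum_{t\in\mathcal Z}\frac{a_t(y_t-f_t)^2}{1+\tau_t}\le b\|\mathbf w\|^2+\sum_{t\in\mathcal Z}a_t\big(y_t-\langle\mathbf w,\phi_t\rangle\big)^2.\tag{2}$$

**Remark:** The extra coordinates let any comparator fit the stored labels exactly. The right side of (2) is the squared length of this exact fit.

*Proof.* The inner products of $\mathbf z_t-\sum_{s\in\mathcal Z_{t-1}}d_{t,s}\mathbf z_s$ with the $\mathbf z_s$, $s\in\mathcal Z_{t-1}$, form the vector $(\overline{\mathbf k}_t-\mathbf M_{t-1}\mathbf d_t)/b=\mathbf 0$. Hence

$$\mathbf q_t=\mathbf z_t-\sum_{s\in\mathcal Z_{t-1}}d_{t,s}\mathbf z_s,\qquad \|\mathbf q_t\|^2=\langle\mathbf q_t,\mathbf z_t\rangle=1+\frac{a_t-\overline{\mathbf k}_t^\top\mathbf d_t}{b}=1+\tau_t .$$

The $\mathbf e_t$-coordinate of $\mathbf q_t$ is $1$, so $\|\mathbf q_t\|\ge1$. Now let

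$$\mathbf v=\Big(\sqrt b\,\mathbf w,\ \sum_{s\in\mathcal Z}\big(\overline y_s-\langle\mathbf w,\overline\phi_s\rangle\big)\mathbf e_s\Big).$$

Then $\langle\mathbf v,\mathbf z_s\rangle=\overline y_s$ for all $s\in\mathcal Z$, so (1) gives $\langle\mathbf v,\mathbf q_t\rangle=\sqrt{a_t}\,(y_t-f_t)$ for $t\in\mathcal Z$. The vectors $(\mathbf q_t)_{t\in\mathcal Z}$ are orthogonal, and (2) is Bessel's inequality

$$\sum_{t\in\mathcal Z}\frac{\langle\mathbf v,\mathbf q_t\rangle^2}{\|\mathbf q_t\|^2}\le\|\mathbf v\|^2.\qquad\square$$

## 5 Online Kernel Sampling

### 5.1 The Mistake Bound

**Definition 1** (Yang and Li, 2020). *The confidence score and the query probability at round $t$ are*

$$\Theta_t=|f_t|-\tfrac12a_t\tau_t,\qquad p_t=\frac{h}{h+\Theta_t^+}.$$

> **Algorithm 1** OKSG
>
> Start with no stored rounds. For $t=1,\dots,T$:
>
> 1. Compute $f_t$ and $\tau_t$ by (1), and predict $\operatorname{sgn}(f_t)$.
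> 2. Draw $Q_t\sim\mathrm{Bernoulli}(p_t)$ with a fresh coin.
> 3. If $Q_t=1$, query $y_t$, and store round $t$ if $y_tf_t\le0$.

Since $a_t\ge1$, the score satisfies

$$\Theta_t\le a_t\big(|f_t|-\tfrac12\tau_t\big)\quad\text{whenever }\Theta_t>0.\tag{3}$$

The proof uses nothing else about its formula.

Let $\mathcal M=\{t:y_tf_t\le0\}$ be the set of mistakes and $M=|\mathcal M|$, so that $\mathcal Z=\{t\in\mathcal M:Q_t=1\}$. Split the rounds into $\mathcal S=\{t:\Theta_t>0\}$ and $\mathcal I=\{t:\Theta_t\le0\}$. Rounds in $\mathcal I$ are always queried, so $\mathcal Z\cap\mathcal I=\mathcal M\cap\mathcal I$.

The determinant enters as a squared volume. For $\mathcal J\subseteq\mathcal Z$, the Gram determinant of $(\mathbf z_t)_{t\in\mathcal J}$ is the product of the squared distances from each $\mathbf z_t$ to the span of its predecessors in $\mathcal J$ (base times height). These predecessors are among those in $\mathcal Z$, so each distance is at least $\|\mathbf q_t\|$. Therefore

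$$\sum_{t\in\mathcal J}\log(1+\tau_t)\le\log\det\big(\overline{\mathbf K}_{\mathcal J}/b+\mathbf I\big).\tag{4}$$

**Theorem 2** (Yang and Li, 2020, Theorem 2). *Run OKSG on an arbitrary sequence. Let $\alpha=\max_ta_t$ and $C_{\mathcal Z}=|\mathcal Z|\max_{t\in\mathcal Z}a_t+b$. For every $\mathbf u\in\mathcal H$,*

$$\mathbb E[M]\le\mathbb E\left[\sum_{t\in\mathcal Z}a_t\ell\big(y_t\langle\mathbf u,\phi_t\rangle\big)+\frac{hC_{\mathcal Z}}2\|\mathbf u\|^2+\frac{\alpha}{2h}\log\det\big(\overline{\mathbf K}_{\mathcal M\cap\mathcal I}/b+\mathbf I\big)\right].$$

*The expected number of queries equals $\mathbb E\big[|\mathcal I|+\sum_{t\in\mathcal S}h/(h+\Theta_t)\big]$.*

*Proof.* Fix a run. For $t\in\mathcal Z$ we have $(y_t-f_t)^2=(1+|f_t|)^2$. Put

$$m_t=y_t\langle\mathbf u,\phi_t\rangle,\qquad g_t=a_t\left(\frac{(1+|f_t|)^2}{1+\tau_t}-1\right).$$

Take $\mathbf w=h\mathbf u$ in (2) and subtract $\sum_{t\in\mathcal Z}a_t$ from both sides. Since $m_t^2\le\|\mathbf u\|^2$ and $-a_tm_t\le a_t\ell(m_t)-a_t\le a_t\ell(m_t)-1$,

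$$\begin{aligned}\sum_{t\in\mathcal Z}g_t&\le h^2\Big(b\|\mathbf u\|^2+\sum_{t\in\mathcal Z}a_tm_t^2\Big)-2h\sum_{t\in\mathcal Z}a_tm_t\\&\le h^2C_{\mathcal Z}\|\mathbf u\|^2+2h\sum_{t\in\mathcal Z}a_t\ell(m_t)-2h|\mathcal Z|.\end{aligned}\tag{5}$$

On $\mathcal Z\cap\mathcal S$, the inequality $x^2/c\ge2x-c$ and (3) give

$$g_t\ge a_t(2|f_t|-\tau_t)\ge2\Theta_t^+ .$$

On $\mathcal Z\cap\mathcal I$, where $\Theta_t^+=0$, the inequality $c-1\ge\log c$ gives

$$g_t\ge a_t\Big(\frac1{1+\tau_t}-1\Big)\ge-\alpha\log(1+\tau_t).$$

Insert these bounds in (5), apply (4) with $\mathcal J=\mathcal M\cap\mathcal I$, and divide by $2h$. Since $1+\Theta_t^+/h=1/p_t$, the result is

$$\sum_{t\in\mathcal Z}\frac1{p_t}\le\sum_{t\in\mathcal Z}a_t\ell(m_t)+\frac{hC_{\mathcal Z}}2\|\mathbf u\|^2+\frac\alpha{2h}\log\det\big(\overline{\mathbf K}_{\mathcal M\cap\mathcal I}/b+\mathbf I\big).\tag{6}$$

The left side is $\sum_t\mathbb 1[t\in\mathcal M]\,Q_t/p_t$. Both $p_t$ and the event $t\in\mathcal M$ are determined before $Q_t$ is drawn, so its expectation is $\mathbb E[M]$. Likewise $\mathbb E\sum_tQ_t=\mathbb E\sum_tp_t$, which is the stated number of queries. $\square$

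**Remark:** If the data have rank $r$, then $\overline{\mathbf K}_{\mathcal M\cap\mathcal I}$ has at most $r$ nonzero eigenvalues. Each is at most the trace, which is at most $\alpha T$. The log-determinant is therefore at most $r\log(1+\alpha T/b)$. For bounded weights, this is the $\mathcal O(r\log T)$ term announced by Yang and Li.

### 5.2 Relation to the Original Statement

The printed theorem leaves some conventions open. The following remarks match it to Theorem 2.

**Remark (random terms):** Yang and Li leave the random number $C_{\mathcal Z}$ outside the expectation, and index the kernel matrix by "$\mathbb E[\mathcal M\cap\mathcal I]$". We average both terms, as their proof does. The reading with the expectation inside the determinant also follows, for any deterministic bound $\alpha$ on the weights. To see this, pad $\overline{\mathbf K}_{\mathcal M\cap\mathcal I}$ with zeros to size $T\times T$ and apply Jensen's inequality to the concave function $\log\det$.

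**Remark (scores):** Definition 1 above is the score used in their proof. Their pseudocode has $|f_t|-\tau_t$. Their formal definition evaluates the predictor at $\overline\phi_t$, which gives $\sqrt{a_t}\,|f_t|-\frac12a_t\tau_t$. Both variants satisfy (3), so Theorem 2 holds for all three scores. Their pseudocode also appends zero columns on rounds that are not stored, which does not change (1).

**Remark (parameters):** Yang and Li take $b>1$, whereas $b>0$ suffices here. They introduce the weights as nonnegative, but their proof uses $a_t\ge1$ when it replaces $h$ by $ha_t$ in passing to the hinge loss. The next section shows that this hypothesis cannot be dropped.

## 6 Examples

Let $T=1$ with weight $a_1=a$. Then $f_1=0$, the round is queried and stored, and $M=1$.

*Weights below one.* For $0\le a<1$ and $\mathbf u=\mathbf 0$, the bound would read

$$1\le a+\frac a{2h}\log(1+a/b).$$

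This is false for large $h$, so the threshold $1$ on the weights cannot be lowered.

*The constants.* For $a=1$, $\mathbf u=y_1\phi_1$ and $h=1/b$, the bound reads

$$1\le\frac{1+b}{2b}+\frac b2\log(1+1/b).$$

Each term tends to $\frac12$ as $b\to\infty$. Thus neither factor $\frac12$ in Theorem 2 can be reduced while the other is kept.

## 7 Conclusion

Once each stored example has its own extra coordinate, the two quantities computed by OKSG become geometric. The number $1+\tau_t$ is the squared length of a Gram–Schmidt vector, and the weighted residual is the inner product of that vector with any exact fit of the stored labels. Bessel's inequality and the base-times-height formula then give (6) on every run, and the mistake bound is its expectation.

## References

Katy S. Azoury and Manfred K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

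Nicolò Cesa-Bianchi, Alex Conconi, and Claudio Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 34(3):640–668, 2005.

Nicolò Cesa-Bianchi, Claudio Gentile, and Luca Zaniboni. Worst-case analysis of selective sampling for linear classification. *J. Mach. Learn. Res.*, 7:1205–1230, 2006.

Jürgen Forster. On relative loss bounds in generalized linear regression. In *Fundamentals of Computation Theory (FCT)*, 1999.

Yoav Freund and Robert E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

Mark Herbster and Massimiliano Pontil. Prediction on a graph with a perceptron. In *NIPS*, pages 577–584, 2006.

Thomas Kailath. An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise. *IEEE Trans. Automatic Control*, 13(6):646–655, 1968.

Tengyuan Liang and Benjamin Recht. Interpolating classifiers make few mistakes. arXiv:2101.11815, 2021.

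Edward Moroshko and Koby Crammer. Weighted last-step min-max algorithm with improved sub-logarithmic regret. *Theoretical Computer Science*, 2014a. arXiv:1301.6058.

Edward Moroshko and Koby Crammer. Selective sampling with drift. In *AISTATS*, 2014b. arXiv:1402.4084.

Francesco Orabona, Koby Crammer, and Nicolò Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 2015. arXiv:1304.2994.

Peng Yang and Ping Li. Adaptive online kernel sampling for vertex classification. In *AISTATS*, PMLR 108:363–373, 2020.

Peng Yang, Peilin Zhao, Vincent W. Zheng, and Xiao-Li Li. An aggressive graph-based selective sampling algorithm for classification. In *ICDM*, pages 509–518, 2015.

Fedor Zhdanov and Yuri Kalnishkan. An identity for kernel ridge regression. In *ALT*, pages 405–419, 2010. Extended version, arXiv:1112.1390.
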